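\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Single-Task Proof of the Convergence Theorem for Multi-Task Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-task Gradient Descent (MGD) trains several models together by mixing their parameters at each gradient step. Bai, Ong, He, and Gupta bounded its asymptotic error for strongly convex costs and arbitrary time-varying, asymmetric transfer coefficients. In this paper, we prove their bound in a few lines, with the same hypotheses, step-size range, and constant. The idea is to freeze the vector that a task receives, so that only a single-task gradient step has to be estimated. No concatenated system, integrated Hessian, or induced block norm is needed. The limit in the original statement must be read as an upper limit, since we show that it need not exist. When the transfer coefficients converge, we prove that the iterates do too. The same argument corrects the original corollary on element-wise transfer.
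\end{abstract}

\section{Introduction}

A multi-label learning problem with $T$ labels can be viewed as $T$ related tasks, each with its own cost and parameter vector. In the MGD algorithm of Bai, Ong, He, and Gupta \cite{bai2019}, every task takes a gradient step on its own cost and moves toward a weighted average of the parameters of all tasks. Their main result \cite[Theorem~1]{bai2019} gives a range of step sizes for which the largest error among the tasks is asymptotically at most an explicit constant, however the weights vary.

The original proof joins all tasks into one system and rewrites the error as a linear time-varying recursion. Most of its length goes into deriving this recursion and estimating its matrices in an induced block norm.

In this paper, we show that the joint system is unnecessary. A task sees the others through one vector only. With that vector held fixed, its update is an ordinary gradient step, and all we need to know about the vector is that an average is no longer than the longest vector averaged. The theorem then follows from the mean value inequality and the triangle inequality.

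One point in the statement needs care. In \cite{bai2019}, the iterates are called convergent and the bound is written with $\lim$. Under the stated hypotheses this limit can fail to exist (Section~\ref{sec:nolimit}), and what the original argument establishes is the bound on $\limsup$. We prove that bound in full, which gives the printed inequality whenever its left side exists. We also prove that it does exist for convergent coefficients, including the constant ones used in \cite[Algorithm~1]{bai2019}.

Section~II reviews earlier analyses. Section~III gives the proof and its consequences, and compares it with the original. Section~IV shows by exact examples which parts of the statements cannot be improved, and Section~V concludes.

\section{Related Work}

The analyses closest to ours are of two types. The first type linearizes the joint error recursion. The proof in \cite{bai2019} does this with an integrated Hessian and then uses the block maximum norm theory of \cite{sayed2014}. MGD was later developed for general multi-task learning \cite{bai2020} and for Pareto multi-task learning \cite{bai2024}. The analysis in \cite{bai2024} uses the same linearization, for symmetric transfer that stops after finitely many steps.

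The second type shows that the joint update is a contraction and applies the Banach fixed-point theorem. Chen and Sayed \cite{chen2013} do so for diffusion strategies with fixed combination matrices, in the block maximum norm. Larsson and Michelusi \cite{larsson2025} simplify the analysis of decentralized gradient descent by combining contractions with a mean Hessian theorem. Their weights are symmetric, or symmetric in expectation. Neither setting covers arbitrary time-varying asymmetric coefficients, and we know of no earlier proof of the MGD theorem shorter than the original.

In contrast to both types, our proof estimates no operator on the joint parameter space. Its ingredients are classical. Bounding a gradient step through its Jacobian is standard \cite{ryu2016}, and treating a coupling term as an input of bounded size is the small-gain viewpoint of control theory \cite{jiang2001}. Tracking the excess of the error over a limiting radius is also standard, and is used for instance in \cite{larsson2025}. The reading of an MGD update as a gradient step on a penalized cost appears in \cite{bai2019} itself, after the convergence proof, and the scalar recursion we reach is the one obtained there. Our contribution is the direct route to that recursion, together with the corrections to the statements.

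\section{The Single-Task Approach}

In this section, we state the setting, isolate the update of one task, and prove the theorem. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $I_d$ for the identity matrix, and a prime for the transpose.

We use two textbook facts. First, the spectral norm of a symmetric matrix is the largest absolute value of its eigenvalues. The second is the mean value inequality \cite[Theorem~9.19]{rudin1976}: if $\phi:\mathbb R^d\to\mathbb R^d$ is differentiable and its Jacobian has norm at most $c$ everywhere, then $\|\phi(\bm x)-\phi(\bm y)\|\le c\|\bm x-\bm y\|$ for all $\bm x,\bm y$.

\subsection{Problem Formulation}

The assumptions are those of \cite{bai2019}. For $i=1,\dots,T$, the cost $f_i:\mathbb R^d\to\mathbb R$ is twice differentiable, and there are constants $0<\xi_i\le L_{f_i}$ with
\begin{align*}
\xi_iI_d\le\nabla^2f_i(\bm x)\le L_{f_i}I_d,\quad\forall\bm x\in\mathbb R^d.
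\end{align*}
Given a step size $\alpha$, a transfer strength $\sigma>0$, and any initial vectors $\bm w_i^0$, the MGD iteration is
\begin{align}
\bm w_i^{t+1}&=(1-\alpha\sigma)\bm w_i^t+\alpha\sigma\bm v_i^t-\alpha\nabla f_i(\bm w_i^t),\label{mgd}\\
\bm v_i^t&=\sum_{j=1}^T\bar m_{ij}^t\bm w_j^t.\label{received}
\end{align}
We set $\bar L=\max_iL_{f_i}$ and
\begin{align*}
\bar\gamma=\max_i\max\{|1-\alpha\sigma-\alpha\xi_i|,\,|1-\alpha\sigma-\alpha L_{f_i}|\}.
\end{align*}

\subsection{The Proposed Framework}

Fix a task $i$ and a time $t$, and regard the received vector $\bm v_i^t$ as a constant. Then \eqref{mgd} says that $\bm w_i^{t+1}=\phi(\bm w_i^t)$, where
\begin{align}\label{phi}
\phi(\bm x)=\bm x-\alpha\big(\nabla f_i(\bm x)+\sigma\bm x-\sigma\bm v_i^t\big).
\end{align}
This is a gradient step on the single cost $f_i(\bm x)+\frac\sigma2\|\bm x-\bm v_i^t\|^2$. All of $\bm v_i^t$ is frozen, including the contribution of task $i$ itself. Hence no transfer coefficient enters the Jacobian of $\phi$.

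\subsection{Convergence Analysis}

Let $\bm w_1^*,\dots,\bm w_T^*\in\mathbb R^d$ be the target parameters. They are arbitrary and need not minimize the costs. Put
\begin{gather*}
e_t=\max_i\|\bm w_i^t-\bm w_i^*\|,\\
W=\max_i\|\bm w_i^*\|,\qquad G=\max_i\|\nabla f_i(\bm w_i^*)\|.
\end{gather*}

\begin{theorem}\label{main}
Suppose that $\bar m_{ij}^t\ge0$ and $\sum_j\bar m_{ij}^t=1$ for all indices, and that
\begin{align}\label{step}
0<\alpha<\frac{2}{2\sigma+\bar L}.
\end{align}
Then $q:=\bar\gamma+\alpha\sigma<1$ and
\begin{align}\label{bound}
\limsup_{t\to\infty}e_t\le R:=\frac{2\alpha\sigma W+\alpha G}{1-(\bar\gamma+\alpha\sigma)}.
\end{align}
More precisely, $e_t-R\le q^t(e_0-R)$ for all $t\ge0$.
\end{theorem}

\begin{proof}
For $0<\lambda\le\bar L$, condition \eqref{step} gives $0<\alpha\lambda<2(1-\alpha\sigma)$, that is, $|1-\alpha\sigma-\alpha\lambda|<1-\alpha\sigma$. Thus $q<1$.

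The Jacobian $(1-\alpha\sigma)I_d-\alpha\nabla^2f_i$ of $\phi$ is symmetric with eigenvalues in $[-\bar\gamma,\bar\gamma]$, so $\phi$ is $\bar\gamma$-Lipschitz. Since $\bm v_i^t$ is an average of the $\bm w_j^t$, we have $\|\bm v_i^t\|\le e_t+W$. Therefore
\begin{align*}
\|\bm w_i^{t+1}-\bm w_i^*\|
&\le\|\phi(\bm w_i^t)-\phi(\bm w_i^*)\|+\|\phi(\bm w_i^*)-\bm w_i^*\|\\
&\le\bar\gamma e_t+\alpha\big(G+\sigma W+\sigma(e_t+W)\big)\\
&=R+q(e_t-R).
\end{align*}
Maximizing over $i$ gives $e_{t+1}-R\le q(e_t-R)$, and induction finishes the proof.
\end{proof}

The proof of the main bound is now complete. We next show in what sense the iterates themselves converge.

\begin{corollary}\label{conv}
Under the hypotheses of Theorem~\ref{main}:
\begin{enumerate}
\item[(a)] Two runs $\bm w_i^t$ and $\hat{\bm w}_i^t$ with the same coefficients satisfy
\begin{align*}
\max_i\|\bm w_i^t-\hat{\bm w}_i^t\|\le q^t\max_i\|\bm w_i^0-\hat{\bm w}_i^0\|.
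\end{align*}
\item[(b)] If every $\bar m_{ij}^t$ converges as $t\to\infty$, then every $\bm w_i^t$ converges, and \eqref{bound} holds with $\lim$ in place of $\limsup$.
\end{enumerate}
\end{corollary}

\begin{proof}
Moving $\bm x$ by a distance $a$ and $\bm v_i^t$ by a distance $b$ moves the right side of \eqref{phi} by at most $\bar\gamma a+\alpha\sigma b$. For two runs, both distances are at most $\max_j\|\bm w_j^t-\hat{\bm w}_j^t\|$, which gives (a).

For (b), compare one run at two times $s$ and $t$. By Theorem~\ref{main}, all $\|\bm w_i^t\|$ are bounded by some $B$. With $D_{s,t}=\max_i\|\bm w_i^s-\bm w_i^t\|$, we have
\begin{align*}
\|\bm v_i^s-\bm v_i^t\|\le D_{s,t}+B\sum_j|\bar m_{ij}^s-\bar m_{ij}^t|.
\end{align*}
Hence $D_{s+1,t+1}\le qD_{s,t}+o(1)$ as $s,t\to\infty$. The finite number $D=\limsup_{s,t\to\infty}D_{s,t}$ therefore satisfies $D\le qD$. So $D=0$, and each sequence $\bm w_i^t$ is Cauchy.
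\end{proof}

Element-wise transfer is also considered in \cite{bai2019}. There \eqref{received} is replaced by
\begin{align}\label{elementwise}
\bm v_i^t=\sum_{j=1}^T\bar P_{ij}^t\bm w_j^t,
\end{align}
where the $\bar P_{ij}^t$ are nonnegative diagonal matrices with $\sum_j\bar P_{ij}^t=I_d$. The conditions printed in \cite[Corollary~1]{bai2019} allow divergence (Section~\ref{sec:diverge}). A valid version follows by changing only our bound on the length of $\bm v_i^t$.

\begin{corollary}\label{elem}
Let $\kappa=\sqrt{\min\{T,d\}}$, and suppose that
\begin{align*}
(\kappa-1)\sigma<\min_i\xi_i,\qquad 0<\alpha<\frac{2}{(\kappa+1)\sigma+\bar L}.
\end{align*}
Then the conclusions of Theorem~\ref{main} and Corollary~\ref{conv} hold for \eqref{mgd} and \eqref{elementwise}, with $\bar P_{ij}^t$ in place of $\bar m_{ij}^t$ and
\begin{align*}
q=\bar\gamma+\kappa\alpha\sigma,\qquad R=\frac{(\kappa+1)\alpha\sigma W+\alpha G}{1-q}.
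\end{align*}
\end{corollary}

\begin{proof}
The two conditions give $|1-\alpha\sigma-\alpha\lambda|<1-\kappa\alpha\sigma$ for $\min_i\xi_i\le\lambda\le\bar L$, so $q<1$. Suppose that $\|\bm x_j\|\le r$ for all $j$. The $k$-th coordinate of $\sum_j\bar P_{ij}^t\bm x_j$ is an average of the coordinates $x_{j,k}$, so
\begin{align*}
\Big\|\sum_j\bar P_{ij}^t\bm x_j\Big\|^2\le\sum_{k=1}^d\max_jx_{j,k}^2\le\kappa^2r^2.
\end{align*}
Indeed, the middle sum is at most $dr^2$, and also at most $\sum_j\|\bm x_j\|^2\le Tr^2$. The proof of Theorem~\ref{main} now applies with $\|\bm v_i^t\|\le\kappa(e_t+W)$. In Corollary~\ref{conv}(a), the bound on $b$ gains the factor $\kappa$. In (b), we use $\|\bm v_i^s-\bm v_i^t\|\le\kappa D_{s,t}+B\sum_j\|\bar P_{ij}^s-\bar P_{ij}^t\|$.
\end{proof}

\subsection{Relation with Multi-Task Learning}

For constant coefficients $\bar m_{ij}$, MGD is linked in \cite{bai2019} to regularized multi-task learning through a game in which task $i$ minimizes $f_i(\bm w_i)+\frac\sigma2\sum_j\bar m_{ij}\|\bm w_i-\bm w_j\|^2$. By convexity, the Nash equilibria are the solutions of
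\begin{align*}
\nabla f_i(\bm w_i)+\sigma\sum_j\bar m_{ij}(\bm w_i-\bm w_j)=\bm 0,\quad i=1,\dots,T,
\end{align*}
and these are exactly the fixed points of \eqref{mgd} and \eqref{received}. Choose any $\alpha$ satisfying \eqref{step}. The limit in Corollary~\ref{conv}(b) is a fixed point by continuity, and part (a) shows that there is no other. Thus the equilibrium exists, is unique, and is the limit of MGD. The game-theoretic results cited in \cite{bai2019} are not needed for this.

\subsection{Comparison with the Original Proof}

The proof in \cite{bai2019} has twelve displays, several of them long chains. The proof of Theorem~\ref{main} has one chain of three lines, following the definition \eqref{phi}. The following steps of the original are no longer needed.
\begin{itemize}
\item \emph{Concatenation and Kronecker products.} Every estimate takes place in $\mathbb R^d$.
\item \emph{The linear error recursion and its integrated Hessian.} We insert the point $\phi(\bm w_i^*)$ and never express the new error as a matrix acting on the old one.
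\item \emph{The induced block norm and its two estimates.} One estimate is imported from \cite[Lemma~D.3]{sayed2014}, and the other concerns a block diagonal matrix. We bound only the length of one vector and the norm of one $d\times d$ Jacobian.
\item \emph{The geometric series.} The excess $e_t-R$ satisfies a homogeneous inequality.
\end{itemize}
No stronger tool replaces these steps. The original also uses the spectral norm of a symmetric matrix, and the mean value inequality is a consequence of its integral formula.

\section{Examples}

In this section, we test the statements on quadratic costs with $T=2$, where the iterates can be computed exactly.

\subsection{The Limit Need Not Exist}\label{sec:nolimit}

Let $d=1$, $w_1^*=1$, $w_2^*=-1$, and $f_i(w)=\frac12(w-w_i^*)^2$. Take $\sigma=1$ and $\alpha=\frac12$, which satisfy \eqref{step} with $\bar L=1$. The iteration becomes $w_i^{t+1}=\frac12(v_i^t+w_i^*)$. Let all $\bar m_{ij}^t$ equal $\frac12$ for even $t$, and let $(\bar m_{ij}^t)$ be the identity matrix for odd $t$. Starting from zero, we have $w_2^t=-w_1^t$ throughout, and $w_1^t$ takes the values
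\begin{align*}
0,\ \tfrac12,\ \tfrac34,\ \tfrac12,\ \tfrac34,\ \dots
\end{align*}
For $t\ge1$, the error $e_t$ alternates between $\frac12$ and $\frac14$. So $\limsup$ cannot be replaced by $\lim$ in Theorem~\ref{main} without a further hypothesis.

\subsection{Sharpness of the Step Size and the Bound}

Let $d=1$, $f_i(w)=\frac L2(w-1)^2$, $\xi_i=L_{f_i}=L$, and $\bar m_{12}^t=\bar m_{21}^t=1$. From $w_1^0=2$ and $w_2^0=0$ we get
\begin{align*}
w_1^t-1=1-w_2^t=\big(1-\alpha(2\sigma+L)\big)^t.
\end{align*}
These iterates oscillate when $\alpha=2/(2\sigma+L)$ and are unbounded for larger $\alpha$. Hence the range \eqref{step} cannot be enlarged.

For the same costs, take $w_i^0=w_i^*=0$ and $0<\alpha\le1/(\sigma+L)$. Then $q=1-\alpha L$, $R=1$, and $e_t=1-q^t$. Both error bounds of Theorem~\ref{main} hold with equality.

\subsection{Divergence under Element-Wise Transfer}\label{sec:diverge}

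Convergence is asserted in \cite[Corollary~1]{bai2019} when $\sigma<\bar L/(T-1)$ and $0<\alpha<2/((T+1)\sigma+\bar L)$. Let $d=2$, $\sigma=10$, and
\begin{align*}
f_1(x,y)=\tfrac12(x-4y)^2+\tfrac12y^2,\qquad f_2(x,y)=f_1(y,x).
\end{align*}
Both Hessians have eigenvalues $9\pm4\sqrt5>0$, so those conditions hold for all small $\alpha>0$. For both $i$ and all $t$, take $\bar P_{i1}^t=\mathrm{diag}\{1,0\}$ and $\bar P_{i2}^t=\mathrm{diag}\{0,1\}$. Start from $\bm w_1^0=[2,1]'$ and $\bm w_2^0=[1,2]'$. Both tasks receive $[2,2]'$, and
\begin{align*}
\sigma(\bm v_1^0-\bm w_1^0)-\nabla f_1(\bm w_1^0)=[0,10]'-[-2,9]'=\bm w_1^0.
\end{align*}
The corresponding identity for task~2 holds by symmetry. Since the iteration is linear, $\bm w_i^t=(1+\alpha)^t\bm w_i^0$, which diverges for every $\alpha>0$. This is why Corollary~\ref{elem} restricts $\sigma$ through the smallest curvature instead of the largest.

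\section{Conclusion}

We have proved the MGD error bound of \cite{bai2019} by freezing the received vector and estimating one gradient step of one task. The hypotheses, step-size range, and constant are unchanged. The same estimate gives convergence of the iterates when the coefficients converge, as well as a corrected result for element-wise transfer. The examples show that the step-size range is sharp and that, for arbitrary coefficients, the upper limit cannot be replaced by a limit.

\end{document}
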